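\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the optimality of maximin cross-over designs\\
for full interaction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cross-over designs for total effects when each treatment may interact
arbitrarily with its predecessor. Bailey and Druilhet showed that a symmetric
design solving a certain maximin problem is universally optimal, with or
without period effects. We obtain this theorem from a single orthogonal
decomposition of a sum of squares. One component gives the maximin formula, and
the other removes the period effects, with no balance condition on the periods.
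We also give optimal designs in closed form for three and four periods, which
proves their conjecture for four periods.
\end{abstract}

\section{Introduction}

In a cross-over experiment, the response of a subject may depend on the
treatment $v$ received in the preceding period as well as on the current
treatment $u$. Write $\xi_{uv}$ for their joint effect. The classical model
takes $\xi_{uv}$ to be the sum of a direct effect and a carry-over effect.
Afsarinejad and Hedayat (2002) allow a different carry-over effect when $u=v$,
and Sen and Mukerjee (1987) leave the $\xi_{uv}$ unrestricted. We work with
this last model, the full interaction model. The parameters to be compared are
the total effects $\phi_u=\xi_{uu}$, which describe the continued use of one
treatment; see Bailey and Druilhet (2004).

For additive models, Kushner (1997) and Kunert and Martin (2000) reduce the
search for an optimal design to a maximin problem for quadratic functions
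attached to the treatment sequences. Druilhet and Tinsson (2009) adapt the
method to total effects under partial interactions. Zheng (2015) and Kong,
Zhang and Zheng (2022) develop it further for additive interference models, by
inverting matrices made of completely symmetric blocks.

Bailey and Druilhet (2014) obtain the maximin reduction for the full
interaction model. This is their main result: it is stated in their
Proposition~11 and extended to period effects by their Proposition~8. Their
proof, the only one that we know, starts from the representation of the
information matrix as a minimum in the Loewner ordering [Gaffke (1987)]. They
show that symmetrising a design improves it, that the set of minimising
matrices transforms well under permutations, and, using an argument of Druilhet
and Tinsson (2009), that this set contains an invariant matrix. For period
effects, they repeat the construction with partitioned matrices and control the
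cross terms through a condition of strong balance.

In this paper, we work with one parameter vector at a time. We split the vector
into its average over a group of treatment permutations and the remainder, and
observe that the two parts are orthogonal. For the stabiliser of one treatment,
\emph{keeping} the average gives a diagonal entry of the information matrix,
which is all that is needed (Section~\ref{sec:sym}). For a transitive group,
\emph{discarding} the average deletes the period effects
(Section~\ref{sec:per}). The theorem follows at once
(Section~\ref{sec:main}). The proof uses no matrix-valued minimisation,
symmetrisation of competing designs, partitioned matrices or strong balance,
and assumes nothing beyond least squares.

The test vectors in Section~\ref{sec:sym} are those of Bailey and Druilhet
(2014), who also average a minimiser, a matrix in their case. Group averaging is
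a classical tool in design theory; see Giovagnoli, Pukelsheim and Wynn (1987).
Bounding the trace by substituting trial values goes back to Kushner (1997).

Sections~\ref{sec:prop} and~\ref{sec:ex} are not needed for the proof. They
justify the usual computation of the optimal proportions and carry it out for
three and four periods.

\section{The designs and the models}

There are $t\ge2$ treatments, $k\ge2$ periods and $n$ subjects. Let
$\mathcal S=\{1,\dots,t\}^k$ be the set of treatment sequences, and put $s_0=0$
for each $s=(s_1,\dots,s_k)$. If subject $i$ receives $s$, its response in
period $j$ is
\begin{equation}\label{m1}
y_{ij}=\beta_i+\xi_{s_js_{j-1}}+\varepsilon_{ij}
\end{equation}
in the model without period effects, and
\begin{equation}\label{m2}
y_{ij}=\alpha_j+\beta_i+\xi_{s_js_{j-1}}+\varepsilon_{ij}
\end{equation}
in the model with period effects. All effects are fixed, and the errors are
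uncorrelated, with mean zero and a common variance. The vector $\xi$ has entries
$\xi_{uv}$ for $1\le u\le t$ and $0\le v\le t$, and its vector of total effects
is $\phi(\xi)=(\xi_{11},\dots,\xi_{tt})'$. The matrix $X_s$ is defined by
$(X_s\xi)_j=\xi_{s_js_{j-1}}$.

A \emph{design} $d$ is a probability distribution $\pi_d$ on $\mathcal S$,
giving the proportion of subjects on each sequence. Thus our designs are
approximate designs. They include the exact ones, for which every $n\pi_d(s)$
is an integer.

We write $\one$ for a vector of ones, $e_1,\dots,e_t$ for the standard basis of
$\mathbb R^t$, and $Q_m=I_m-m^{-1}\one\one'$ for the centring matrix of
order~$m$.

\section{Information on total effects}

\subsection{Information matrices as sums of squares}

Eliminating the subject effects amounts to centring the responses of each
subject. So the information on $(\xi,\alpha)$ is the nonnegative quadratic form
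\[
q_d(\xi,\alpha)=n\sum_{s\in\mathcal S}\pi_d(s)\,\|Q_k(X_s\xi+\alpha)\|^2 .
\]
The information matrices for $\phi$, denoted $C_d$ under model~\eqref{m1} and
$\widetilde C_d$ under model~\eqref{m2}, are given for $x\in\mathbb R^t$ by
\begin{equation}\label{info}
x'C_dx=\min_{\xi:\,\phi(\xi)=x}q_d(\xi,0),
\qquad
x'\widetilde C_dx=\min_{\xi,\alpha:\,\phi(\xi)=x}q_d(\xi,\alpha).
\end{equation}
These are the usual matrices. Indeed, each function being minimised has the form
$\|Tx+Z\eta\|^2$, where $\eta$ collects the nuisance parameters. By least
squares, its minimum is attained and equals $x'\{T'T-T'Z(Z'Z)^-Z'T\}x$.

It is clear from \eqref{info} that $x'\widetilde C_dx\le x'C_dx$. Since
$Q_k\one=0$, adding a constant to all entries of $\xi$ does not change $q_d$.
In particular $q_d(\one,0)=0$, so both matrices, being nonnegative definite,
have zero row sums.

\subsection{Averaging and symmetric designs}\label{sec:sym}

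For a permutation $\sigma$ of the treatments, put $\sigma(0)=0$,
\[
\sigma s=(\sigma(s_1),\dots,\sigma(s_k))
\qquad\text{and}\qquad
\xi^\sigma_{uv}=\xi_{\sigma(u)\sigma(v)} .
\]
Let $G_d$ be the group of those $\sigma$ for which $\pi_d(\sigma s)=\pi_d(s)$
for all $s$. The design is \emph{symmetric} if $G_d$ contains every
permutation. Since $X_s\xi^\sigma=X_{\sigma s}\xi$, we have
\begin{equation}\label{inv}
q_d(\xi^\sigma,\alpha)=q_d(\xi,\alpha)\qquad\text{for }\sigma\in G_d .
\end{equation}

\begin{lemma}\label{lem:split}
Let $G$ be a subgroup of $G_d$, and put
$\bar\xi=|G|^{-1}\sum_{\sigma\in G}\xi^\sigma$. Then
\[
q_d(\xi,\alpha)=q_d(\bar\xi,\alpha)+q_d(\xi-\bar\xi,0).
\]
\end{lemma}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $q_d$. Each
$\sigma\in G$ fixes $\bar\xi$, so \eqref{inv} gives
$\langle(\xi,\alpha),(\bar\xi,\alpha)\rangle
=\langle(\xi^\sigma,\alpha),(\bar\xi,\alpha)\rangle$.
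Averaging over $\sigma$ shows that $(\xi-\bar\xi,0)$ is orthogonal to
$(\bar\xi,\alpha)$.
\end{proof}

Fix a treatment $w$. The vectors that have total effects $e_w$ and are
unchanged by all permutations fixing $w$ are exactly the following vectors
$z^w=z^w(\gamma)$, where $\gamma=(\gamma_2,\dots,\gamma_6)\in\mathbb R^5$ and
$u$, $v$ stand for distinct treatments other than $w$:
\begin{equation}\label{z}
z^w_{ww}=1,\quad z^w_{uu}=0,\quad
z^w_{wu}=\gamma_2,\quad z^w_{uw}=\gamma_3,\quad z^w_{uv}=\gamma_4,\quad
z^w_{w0}=\gamma_5,\quad z^w_{u0}=\gamma_6 .
\end{equation}
(When $t=2$, $\gamma_4$ does not occur.) Put
\[
h_s(\gamma)=\sum_{w=1}^t\|Q_kX_sz^w(\gamma)\|^2 .
\]
Since $(z^w)^\sigma=z^{\sigma^{-1}(w)}$, replacing $s$ by $\sigma s$ only
reorders this sum. We may therefore write $h_\ell$ for $h_s$, where $\ell$ is
the \emph{class} of all relabellings of $s$. These are the polynomials $h_\ell$
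of Bailey and Druilhet (2014), since $z^1,\dots,z^t$ are the columns of their
matrix $L_\gamma$. For proportions $\pi=(\pi_\ell)$ on the classes, put
\[
H(\pi)=\min_\gamma\sum_\ell\pi_\ell h_\ell(\gamma).
\]

\begin{proposition}\label{prop:trace}
Let $d$ have class proportions $\pi_\ell=\sum_{s\in\ell}\pi_d(s)$. Then
$\tr C_d\le nH(\pi)$. If $d$ is symmetric, then $C_d=nH(\pi)Q_t/(t-1)$.
\end{proposition}

\begin{proof}
For every $\gamma$, using $z^w(\gamma)$ in \eqref{info} with $x=e_w$ gives
\begin{equation}\label{bound}
\tr C_d\le\sum_{w=1}^tq_d(z^w(\gamma),0)=n\sum_\ell\pi_\ell h_\ell(\gamma).
\end{equation}

Now let $d$ be symmetric. By \eqref{info} and \eqref{inv}, $x'C_dx$ is
unchanged when the entries of $x$ are permuted. As its row sums are zero, $C_d$
is a multiple of $Q_t$. Take a minimiser $\xi$ for $e_1'C_de_1$ and average it
over the permutations fixing treatment~$1$. The average is $z^1(\gamma)$ for
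some $\gamma$, and it is still a minimiser by Lemma~\ref{lem:split}. For this
$\gamma$, each term $q_d(z^w(\gamma),0)$ equals $e_1'C_de_1$, by \eqref{inv}.
Hence equality holds in \eqref{bound}, and $\tr C_d=nH(\pi)$.
\end{proof}

\subsection{Period effects}\label{sec:per}

We now use the other term in Lemma~\ref{lem:split}. This gives Proposition~8 of
Bailey and Druilhet (2014) without its hypothesis of strong balance on the
periods.

\begin{proposition}\label{prop:per}
If $G_d$ is transitive on the treatments, then $\widetilde C_d=C_d$.
\end{proposition}

\begin{proof}
Let $(\xi,\alpha)$ be a minimiser for $x'\widetilde C_dx$, and let $\bar\xi$ be
the average of $\xi$ over $G_d$. By transitivity, all total effects of
$\bar\xi$ have the same value $\bar x$. So $\xi-\bar\xi+\bar x\one$ has total
effects $x$, and Lemma~\ref{lem:split} gives
\[
x'C_dx\le q_d(\xi-\bar\xi+\bar x\one,0)=q_d(\xi-\bar\xi,0)
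\le q_d(\xi,\alpha)=x'\widetilde C_dx\le x'C_dx .\qedhere
\]
\end{proof}

\section{Universally optimal designs}

Following Kiefer (1975), a \emph{criterion} is a concave function $\psi$ on the
nonnegative definite $t\times t$ matrices with zero row sums such that
$\psi(PCP')=\psi(C)$ for each permutation matrix $P$, and $\psi(bC)$ is
nondecreasing in $b\ge0$. A design is \emph{universally optimal} if, for every
criterion, it is best among all designs with the same $t$, $k$ and $n$.

\subsection{The maximin condition}\label{sec:main}

\begin{theorem}[Bailey and Druilhet]\label{thm}
Let $d^*$ be a symmetric design whose class proportions attain
\[
h^*=\max_\pi\,\min_\gamma\sum_\ell\pi_\ell h_\ell(\gamma).
\]
Under each of the models \eqref{m1} and \eqref{m2}, $d^*$ is universally
optimal for $\phi$ among all designs, and its information matrix is
$nh^*Q_t/(t-1)$.
\end{theorem}

\begin{proof}
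Propositions~\ref{prop:trace} and~\ref{prop:per} give the information matrix of
$d^*$. Let $d$ be any design, and let $C$ be $C_d$ or $\widetilde C_d$. Then
$\tr C\le\tr C_d\le nh^*$, by Proposition~\ref{prop:trace}. We conclude by
Kiefer's argument. The average of $PCP'$ over all permutation matrices is
$(\tr C)Q_t/(t-1)$, so every criterion satisfies
\[
\psi(C)\le\psi\Bigl(\frac{\tr C}{t-1}\,Q_t\Bigr)
\le\psi\Bigl(\frac{nh^*}{t-1}\,Q_t\Bigr).\qedhere
\]
\end{proof}

\subsection{Finding the optimal proportions}\label{sec:prop}

Bailey and Druilhet (2014) compute the proportions by a procedure derived from
Kushner (1997). For completeness we justify it, which also shows that the
maximum in Theorem~\ref{thm} exists. The argument is standard; compare Zheng
(2015), Theorem~2.

\begin{proposition}
The function $\max_\ell h_\ell$ has a minimiser $\gamma^*$. The function $H$
attains its maximum, and $h^*=\max_\ell h_\ell(\gamma^*)$. The maximisers are
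the proportions $\pi$ that are supported on
$\mathcal C^*=\{\ell:h_\ell(\gamma^*)\text{ is maximal}\}$ and satisfy
$\sum_\ell\pi_\ell\nabla h_\ell(\gamma^*)=0$.
\end{proposition}

\begin{proof}
The square root of $\max_\ell h_\ell$ is a norm of an affine function of
$\gamma$, and a norm attains its minimum on a finite-dimensional affine
subspace. So $\gamma^*$ exists. For every $\pi$,
\[
H(\pi)\le\sum_\ell\pi_\ell h_\ell(\gamma^*)\le\max_\ell h_\ell(\gamma^*).
\]
The $h_\ell$ are convex, so the first inequality is an equality exactly under
the gradient condition. The second is an equality exactly under the support
condition. If no $\pi$ met both, then $0$ would lie outside the convex hull of
the gradients $\nabla h_\ell(\gamma^*)$, $\ell\in\mathcal C^*$. Some direction
would then have negative inner product with all of them, and a small step in
that direction would decrease $\max_\ell h_\ell$, a contradiction.
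\end{proof}

\section{Examples of optimal designs}\label{sec:ex}

For hand calculation, three variables are enough. Given $a$, $b$, $c$ and a
sequence $s$, put $r_1=ce_{s_1}$ and, for $j\ge2$,
\[
r_j=\begin{cases}
e_{s_j}&\text{if }s_j=s_{j-1},\\
ae_{s_j}+be_{s_{j-1}}&\text{if }s_j\ne s_{j-1}.
\end{cases}
\]
Let $g_s(a,b,c)$ be the sum of the squared distances of the points
$Q_tr_1,\dots,Q_tr_k$ from their centroid. It depends only on the class of $s$.
Since $Q_t$ is an orthogonal projection,
\begin{equation}\label{crude}
g_s\le\sum_j\|r_j\|^2-\frac1k\Bigl\|\sum_jr_j\Bigr\|^2 .
\end{equation}

\begin{lemma}\label{lem:three}
Suppose that $\sum_\ell\pi_\ell g_\ell$ has minimum $m$, attained at $(a,b,c)$,
and that $g_s(a,b,c)\le m$ for all $s$. Then $H(\pi)=h^*=m$.
\end{lemma}

\begin{proof}
For any $\gamma$, form the $r_j$ from the triple
$(\gamma_2-\gamma_4,\gamma_3-\gamma_4,\gamma_5-\gamma_6)$. By \eqref{z}, the
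point $((X_sz^w)_j)_{1\le w\le t}$ is $r_j+\gamma_6\one$ in the first period,
$r_j$ at a repetition, and $r_j+\gamma_4\one$ at a change of treatment. The sum
of the squared distances of these $k$ points from their centroid is
$h_s(\gamma)$. Projecting by $Q_t$ gives $h_s\ge g_s$, and so $H(\pi)\ge m$.

Now choose the $\gamma$ that gives the triple $(a,b,c)$ and has
$\gamma_4=(1-a-b)/t$ and $\gamma_6=(1-c)/t$. All the points then have
coordinate sum~$1$, so $h_s(\gamma)=g_s(a,b,c)\le m$ for every $s$. Hence
$h^*\le m$.
\end{proof}

Put $f_u=Q_te_u$. Then $\|f_u\|^2=(t-1)/t$ and $\|f_1-f_2\|^2=2$. The
projection of $f_2$ on the line $\mathbb Rf_1$ is $-f_1/(t-1)$, and its squared
distance from that line is $(t-2)/(t-1)$.

\subsection{Three periods}

The following formulae extend to all $t$ the values tabulated by Bailey and
Druilhet (2014) for $t\le16$.

\begin{proposition}
Let $k=3$ and $D=5t-2$. The symmetric design with proportions $\pi_1=(t+2)/D$
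on the class of $[1\,1\,2]$ and $\pi_2=4(t-1)/D$ on the class of $[1\,2\,2]$ is
universally optimal, and $h^*=8(t-1)/(3D)$.
\end{proposition}

\begin{proof}
Both sequences have the points $A=cf_1$ and $B=af_2+bf_1$. Their remaining
points are $f_1$ and $f_2$, respectively. With $M=\pi_1f_1+\pi_2f_2$, we have
\[
3(\pi_1g_{112}+\pi_2g_{122})=\|A-B\|^2+\|A-M\|^2+\|B-M\|^2+4\pi_1\pi_2 .
\]
This is least when $B=(A+M)/2$ and $A$ is the projection of $M$ on
$\mathbb Rf_1$. That gives
\[
(a,b,c)=\frac{(2t-2,\ t,\ t-2)}{D},\qquad
m=\frac{\pi_2^2(t-2)}{2(t-1)}+\frac{4\pi_1\pi_2}{3}=\frac{8(t-1)}{3D}.
\]
At this point $3(g_{112}-g_{122})=2(a-b-c)=0$, so $g_{112}=g_{122}=m$. Also
$g_{111}=\frac23(1-c)^2\|f_1\|^2=4tm/D\le m$. Finally, by \eqref{crude}, for
$[1\,2\,1]$ and $[1\,2\,3]$ we have
\[
g_s\le c^2+2a^2+2b^2=m-\frac{7t^2+4t-20}{3D^2}<m .
\]
Apply Lemma~\ref{lem:three} and Theorem~\ref{thm}.
\end{proof}

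\subsection{Four periods}

Bailey and Druilhet (2014, Section~5.2) find by computation that the next
design is optimal for $t\le30$, and conjecture that it is optimal for all $t$.

\begin{proposition}
For $k=4$ and every $t\ge2$, the symmetric design on the class of
$[1\,1\,2\,2]$ is universally optimal, and $h^*=(7t-8)/(6t-6)$.
\end{proposition}

\begin{proof}
The points of $[1\,1\,2\,2]$ are $cf_1$, $f_1$, $af_2+bf_1$ and $f_2$. For
given $c$, the best position of the third is the centroid of the others, so
$a=1/3$ and $b=(1+c)/3$. Then
$g_{1122}=1+\frac23\|cf_1-\frac12(f_1+f_2)\|^2$, which is least at
\[
c=\frac{t-2}{2(t-1)}\in[0,\tfrac12],\qquad\text{with value}\qquad
m=1+\frac c3=\frac{7t-8}{6(t-1)} .
\]

Keep these values of $a$, $b$, $c$, and divide any sequence $s$ into its $\nu$
maximal runs of equal treatments. Each term of each $r_j$ is a nonnegative
multiple of $e_{s_j}$ or $e_{s_{j-1}}$; assign its coefficient to the run
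containing period $j$ or $j-1$, respectively. If $\rho_i$ is the total assigned
to run $i$, then $\|\sum_jr_j\|^2\ge\sum_i\rho_i^2$. So \eqref{crude} gives
\[
36g_s\le U=36c^2+36(4-\nu)+4(\nu-1)\{1+(1+c)^2\}-\sum_i(3\rho_i)^2 .
\]
Run lengths $(2,2)$ occur only in the class of $[1\,1\,2\,2]$. The other
possibilities are as follows.
\[
\begin{array}{lll}
\hline
\text{Run lengths}\quad&(3\rho_i)&U\\
\hline
(4)&(9+3c)&27-54c+27c^2\\
(3,1)&(7+4c,\ 1)&30-48c+24c^2\\
(1,3)&(1+4c,\ 7)&30+24c^2\\
(2,1,1)&(4+4c,\ 2+c,\ 1)&31-20c+27c^2\\
(1,2,1)&(1+4c,\ 5+c,\ 1)&25-2c+27c^2\\
(1,1,2)&(1+4c,\ 2+c,\ 4)&31+4c+27c^2\\
(1,1,1,1)&(1+4c,\ 2+c,\ 2+c,\ 1)\quad&14+8c+30c^2\\
\hline
\end{array}
\]
Each $U$ is convex in $c$ and is less than $36m=36+12c$ at $c=0$ and at
$c=1/2$, hence on the whole interval. Apply Lemma~\ref{lem:three} and
Theorem~\ref{thm}.
\end{proof}

\subsection{Comments}

Theorem~\ref{thm} holds for all $k$ and $t$, and its proof needs no assumption
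of estimability or nonsingularity. We have solved the maximin problem
explicitly only for $k=3$ and $k=4$. For computed solutions with $5\le k\le7$,
and for efficient exact designs with few subjects, we refer to Section~5 of
Bailey and Druilhet (2014).

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}}
\item Afsarinejad, K. and Hedayat, A. S. (2002). Repeated measurements designs
for a model with self and simple mixed carryover effects.
\emph{J. Statist. Plann. Inference} \textbf{106} 449--459.
\item Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced
designs for total effects. \emph{Ann. Statist.} \textbf{32} 1650--1661.
\item Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for
full interaction models. \emph{Ann. Statist.} \textbf{42} 2282--2300.
arXiv:1411.0862.
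\item Druilhet, P. and Tinsson, W. (2009). Optimal repeated measurement designs
for a model with partial interactions. \emph{Biometrika} \textbf{96} 677--690.
\item Gaffke, N. (1987). Further characterizations of design optimality and
admissibility for partial parameter estimation in linear regression.
\emph{Ann. Statist.} \textbf{15} 942--957.
\item Giovagnoli, A., Pukelsheim, F. and Wynn, H. P. (1987). Group invariant
orderings and experimental designs. \emph{J. Statist. Plann. Inference}
\textbf{17} 159--171.
\item Kiefer, J. (1975). Construction and optimality of generalized Youden
designs. In \emph{A Survey of Statistical Design and Linear Models}
(J. N. Srivastava, ed.) 333--353. North-Holland, Amsterdam.
\item Kong, X., Zhang, X. and Zheng, W. (2022). Circular designs for total
effects under interference models. arXiv:2206.00521.
\item Kunert, J. and Martin, R. J. (2000). On the determination of optimal
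designs for an interference model. \emph{Ann. Statist.} \textbf{28} 1728--1742.
\item Kushner, H. B. (1997). Optimal repeated measurements designs: The linear
optimality equations. \emph{Ann. Statist.} \textbf{25} 2328--2344.
\item Sen, M. and Mukerjee, R. (1987). Optimal repeated measurements designs
under interaction. \emph{J. Statist. Plann. Inference} \textbf{17} 81--91.
\item Zheng, W. (2015). Universally optimal designs for two interference
models. \emph{Ann. Statist.} \textbf{43} 501--518.
\end{list}
\endgroup

\end{document}
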